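# How Much Can Return Distribution Stabilize Optimization in Distributional Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Categorical distributional reinforcement learning fits a softmax histogram with $k$ bins to a target return distribution, and its success has been attributed in part to the uniform stability of stochastic gradient descent (SGD) on this loss. The existing guarantee, however, is the same for a full return distribution as for a point mass, and it diverges as the histogram is refined. In this study, we determine how far it can be improved. With $n$ samples and normalized training time $\tau$, the worst-case stability error is of order $K\tau/n$ until it reaches a constant, where $K\le k$ is an effective resolution set by the targets. Single-bin targets have $K=k$. For fine histograms, $K=\exp(\Theta(\tau^{3/4}))$ for bounded return densities, $K=\exp(\Theta(\tau^{1/2}))$ for densities that are also bounded away from zero, and $K=\Theta(\tau^{1/\alpha})$ for $\alpha$-Hölder densities. All four lower bounds hold with three-dimensional features. Furthermore, no optimizer avoids the exponential growth: competing with per-bin weights of norm $B$ forces a stability error of $\min\{1,e^{\Omega(B)}/n\}$, while SGD attains $e^{O(B)}/n$.

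## 1 Introduction

Distributional reinforcement learning (RL) [1] learns the law of the return, whereas classical RL learns its mean. Sun, Jiang and Kong [14] proposed an optimization account of its benefits. They analyze one phase of Neural Fitted Z-Iteration (Neural FZI), in which a linear softmax histogram with $k$ bins is fitted to $n$ fixed targets. For features of norm at most one, they prove that $T$ steps of SGD with step size $\lambda\le 2/k$ are uniformly stable with error $4kT/n$.

This guarantee uses no property of the target. It applies equally to the single-bin target that represents classical RL in [14], so it cannot measure what the return distribution contributes. It also deteriorates with the resolution. Progress on a $k$-bin histogram is governed by the training time $\tau=\lambda T/k$, in terms of which the bound at $\lambda=2/k$ reads $2k^3\tau/n$. Inserting the standard constants of the softmax loss [2] into the theorem of Hardt, Recht and Singer [6] gives $4k\tau/n$. To our knowledge this is the best available bound, and it still diverges with $k$.

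In this paper, we show that the return distribution can remove the last factor of $k$, and we identify what must replace it. Our contributions are the following:

- We prove the stability bound $4K\tau/n$, where $K$ stays bounded as $k\to\infty$ for bounded or Hölder return densities. Step sizes as large as $k/K$ are allowed.
- We prove matching lower bounds for four classes of targets. On fine histograms, SGD can lose stability at time $(\log n)^{4/3}$ for bounded densities, $(\log n)^2$ if they also have a positive floor, and $\sqrt n$ for Lipschitz densities. None of these orders can be improved.
- We construct a problem with nearly uniform targets on which every accurate fit of the training data overfits. This gives an exponential lower bound for all optimizers.

## 2 Related Work

**Optimization of Histogram Losses.** Imani and White [8] and Imani et al. [7] bound the gradient of the histogram loss through the $\ell_1$ distance between target and prediction. They argue informally that spread targets are more stable than single-bin targets. Our results prove such a separation for the linear softmax model of [14] and determine its size.

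**Stability of SGD.** Our upper bound uses the coupling argument of [6]. Zhang et al. [15] show that the rate of [6] is tight over general smooth convex losses. Lei and Ying [9] refine it on average using loss values, with bounds that still grow with $\lambda T=k\tau$. Risk bounds with a mild dependence on the number of classes are known for separable data with a Frobenius margin [10, 12]. They do not give uniformity in $k$ here, since per-bin weights of norm $B$ can have Frobenius norm $B\sqrt k$. By contrast, we control each bin separately along the trajectory.

**Overfitting in Convex Learning.** Empirical risk minimization can fail in stochastic convex optimization [13, 5, 3] and in vector-valued prediction [11], for losses designed to that end. Our last construction borrows the use of exponentially many nearly orthogonal directions from Feldman [5], but its loss is the usual cross-entropy. Deriving a trade-off between stability and optimization from a statistical lower bound follows Chen, Jin and Yu [4].

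## 3 Preliminary Knowledge

**Categorical Distributional Loss.** We rescale returns to $[0,1]$ and use $k\ge2$ equal bins. Within a phase of Neural FZI the target network is frozen. An example is therefore a pair $\omega=(x,p)$ of a state feature with $\|x\|\le1$ and a probability vector $p\in\mathbb R^k$. A feature bound $l$ is handled by replacing $\lambda$ with $\lambda l^2$.

Given $\theta=(\theta_1,\dots,\theta_k)$, the logits are $u_i=x^\top\theta_i$ and the prediction is $f=\mathrm{softmax}(u)$. The target and predicted *densities* are $P_i=kp_i$ and $F_i=kf_i$. The loss is

$$\mathcal L_\theta(\omega)=-\sum_i p_i\log F_i=A-\langle p,u\rangle,\qquad A=\log\Big(\frac1k\sum_i e^{u_i}\Big).$$

This is the cross-entropy minus $\log k$, so it is convex in $\theta$ and $\mathcal L_0=0$. We write $\widehat L$ for its average over a data set, and $\|\theta\|$ for the Frobenius norm.

**SGD.** We start at $\theta^0=0$, draw $j_0,\dots,j_{T-1}$ independently and uniformly from $[n]$, and use a constant step size $\lambda$. On the example drawn at step $t$,

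$$\theta_i^{t+1}=\theta_i^t+h\,(P_i-F_i)\,x,\qquad h=\lambda/k .$$

The update preserves $\sum_i\theta_i=0$. By Jensen's inequality, every iterate therefore satisfies

$$A\ge0,\qquad F_i=e^{u_i-A}\le e^{u_i}. \tag{1}$$

**Definition 1** (Uniform Stability [6]). For an algorithm $\mathcal M$ and a class of targets,

$$\epsilon_{\rm stab}=\sup_{\mathcal D,\mathcal D',\omega}\ \mathbb E\big[\mathcal L_{\mathcal M(\mathcal D)}(\omega)-\mathcal L_{\mathcal M(\mathcal D')}(\omega)\big].$$

Here $\mathcal D$ and $\mathcal D'$ have size $n$ and differ in one example, all targets lie in the class, and the feature dimension is arbitrary.

## 4 Optimization Analysis

Section 4.1 introduces the time scale and the target classes. We give upper bounds in Section 4.2, matching lower bounds for SGD in Section 4.3, and a lower bound for all optimizers in Section 4.4.

### 4.1 Training Time and Effective Resolution within Neural FZI

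**Training Time.** We compare different resolutions at equal values of $\tau=hT=\lambda T/k$. To see why, let all features equal the scalar $1/B$, where $B\ge1$. Suppose the mean target $\bar p$ has density at most $2$ and $\ell_1$ distance $\delta$ from the uniform vector. By Hoeffding's lemma, the weights $\theta_i=B\delta\,\mathrm{sign}(k\bar p_i-1)$ achieve $\widehat L\le-\delta^2/2$. One SGD step raises $\langle\bar p,u\rangle$ by at most $2h/B^2$, so (1) gives $\widehat L(\theta^T)\ge-2\tau/B^2$. Competing with per-bin weights of norm $B$ thus takes $\tau=\Omega(B^2)$, whether or not the individual targets are spread.

**Four Classes of Targets.** Fix $M\ge2$ and $\alpha\in(0,1]$. Each class below comes with a function $\Psi_c$.

| Class | Condition on each target | $\Psi_c(\tau)$ |
|---|---|---|
| Single-bin | $p$ is a coordinate vector | $\infty$ |
| Bounded | $P_i\le M$ | $\exp(c\,\tau^{3/4})$ |
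| Two-sided | $1/M\le P_i\le M$ | $\exp(c\,\tau^{1/2})$ |
| Hölder | $\lvert P_i-P_j\rvert\le M(\lvert i-j\rvert/k)^\alpha$ | $c\,\tau^{1/\alpha}$ |

**Definition 2** (Effective Resolution). $K_c(\tau)=\min\{k,\Psi_c(\tau)\}$.

**Remark: Bellman Targets.** Suppose the reward $R$ has a density, is independent of the next return $Z$, and $R+\gamma Z\in[0,1]$. The density of $R+\gamma Z$ is a mixture of translates of the reward density. If the latter is bounded or Hölder on $\mathbb R$, the binned target lies in the corresponding class for every target network. Conversely, every data set in our lower bounds arises in Neural FZI, from terminal transitions whose reward histograms are the given targets.

### 4.2 Stable Optimization under Regular Return Densities

Bounded targets do not imply bounded predictions, because a linear model extrapolates. The key step is to limit how tall a spike SGD can create at any state.

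**Proposition 1** (Height of the Predicted Density). *There is $C=C(M,\alpha)\ge M+1$ with the following property in each class. Let $\tau\ge1$, $K=K_C(\tau)$ and $\lambda\le k/K$. For every sequence of $T$ examples, all target densities are at most $K$, and so are the densities predicted by $\theta^0,\dots,\theta^T$ at every $\|x\|\le1$.*

The proof is in Appendix A. It yields both stability and convergence.

**Theorem 1** (Uniform Stability and Convergence). *Let $\tau\ge1$, $K=K_C(\tau)$ and $\lambda\le k/K$. In each class:*

*(1) SGD satisfies $\epsilon_{\rm stab}\le 4K\tau/n$.*

*(2) If $\max_i\|\theta_i^*\|\le B$, then $\mathbb E\,\widehat L(\theta^T)\le\widehat L(\theta^*)+B^2/(2\tau)+3hK^2\tau$.*

The proof is in Appendix B. The step size condition covers every $\lambda\le1$, and hence the constant step sizes allowed in [14].

**Remark: Acceleration Effect.** In the three regular classes, part (2) reaches any fixed accuracy in a number of steps that is bounded uniformly in $k$. Single-bin targets can require $\Omega(k)$ steps at every step size. For even $k$, take $x=1$ and one example for each of the first $k/2$ bins. Bins that have not been drawn share one parameter, so averaging the mean target over them leaves the loss unchanged. Gibbs' inequality then gives $\widehat L(\theta^T)\ge-(2T/k)\log2$, while weights $\pm1$ achieve $\widehat L\le-1/2$.

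### 4.3 Matching Lower Bounds for SGD

**Theorem 2** (Sharpness of the Effective Resolution). *There are $c,N>0$, depending only on $M$ and $\alpha$, such that the following holds in each class. For all $k,n,\tau\ge N$ and every step size allowed in Theorem 1,*

$$\epsilon_{\rm stab}\ \ge\ c\,\min\Big\{1,\ \frac{K_c(\tau)\,\tau}{n}\Big\}.$$

*Features in $\mathbb R^3$ suffice.*

The proof is in Appendix C. For single-bin targets, neither stability bound needs a condition on $\tau$.

**Interpretation of Theorem 2.** For $k\ge n$, Theorems 1 and 2 determine the training time at which the worst-case error reaches a small fixed constant.

| Class | Stability error before that time | Order of that time |
|---|---|---|
| Single-bin | $\Theta(k\tau/n)$ | $n/k$ |
| Bounded | $\exp(\Theta(\tau^{3/4}))/n$ | $(\log n)^{4/3}$ |
| Two-sided | $\exp(\Theta(\tau^{1/2}))/n$ | $(\log n)^{2}$ |
| Hölder | $\Theta(\tau^{1+1/\alpha}/n)$ | $n^{\alpha/(1+\alpha)}$ |

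Spreading the target removes the dependence on $k$, but guarantees only a polylogarithmic period of stable training. Mixing a bounded target with a fixed amount of the uniform distribution improves the exponent from $3/4$ to $1/2$. Hölder continuity across bins makes the period polynomial. Higher derivatives do not extend it beyond $\sqrt n$, since our example for $\alpha=1$ uses only the densities $2z$ and $1$.

**Remark: Origin of the Exponent $3/4$.** States with features of size $\tau^{-1/2}$ create weights of size $\sqrt\tau$. At states with features of constant size, these weights raise the normalizer $A$ to order $\sqrt\tau$. A small group of bins must then reach logits of that order to receive its target mass. If it can do so only along a feature of size $\tau^{-1/4}$, its weight grows to order $\tau^{3/4}$. A floor on the target density prevents this by keeping $A$ bounded on average.

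### 4.4 A Lower Bound for All Optimizers

The exponential growth might appear to be a defect of SGD, or of the supremum in Definition 1. The next result shows that it reflects actual overfitting. We write $L$ for the population loss.

**Proposition 2** (Every Accurate Fit Overfits). *There is an absolute constant $C_2$ such that every large $n$ admits an integer $d\le C_2\log n$ with the following property. For every multiple $k$ of $2^d$, there is a distribution of examples with $x\in\mathbb R^d$ and $1/2\le P_i\le3/2$ for which, with probability at least $0.9$ over $n$ independent samples:*

*(1) some $\theta^*$ with $\max_i\|\theta^*_i\|\le50d$ has $\widehat L(\theta^*)\le-0.08$;*

*(2) every $\theta$ satisfies $L(\theta)\ge-200\,\widehat L(\theta)-5/2$.*

Thus any parameter that lowers the training loss by $0.03$ from initialization raises the population loss by at least $3.5$.

**Theorem 3** (Stability of Accurate Optimizers). *There are absolute constants $c,N>0$ such that the following holds. Let $B,n\ge N$, let $k\ge e^B$ be a power of two, and consider the two-sided class with $M=2$. If a randomized algorithm satisfies*

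$$\mathbb E\,\widehat L(\mathcal M(\mathcal D))\le\min_{\max_i\|\theta_i\|\le B}\widehat L(\theta)+\frac1{40}$$

*on every data set of size $n$, then $\epsilon_{\rm stab}\ge\min\{1,e^{cB}/n\}$.*

The proofs are in Appendices D and E. By Theorem 1, SGD with $\tau=40B^2$ and a small step size meets this accuracy with $\epsilon_{\rm stab}\le e^{O(B)}/n$. Momentum, adaptive steps and regularization can therefore improve at most the constant in the exponent.

## 5 Conclusion, Limitations and Future Work

We determined how much the return distribution can improve the uniform stability of the categorical loss. The number of bins is replaced by an effective resolution that depends on the regularity of the return density. Its growth is sharp for SGD in all four classes, and for all optimizers in the two-sided class.

**Limitations and Future Work.** Our analysis concerns one phase of Neural FZI with a linear softmax model, and the SGD results assume zero initialization and a constant step size. The lower bounds are asymptotic and have large constants, so they make no numerical prediction for $k=51$. The exponential rates match only up to constants in the exponent. We leave open whether the expected generalization gap attains the uniform stability rates in the bounded and Hölder classes.

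## A Proof of Proposition 1

Every density is at most $k$, which settles the single-bin class. In the other classes, $P_i\le\min\{k,M+1\}\le K$.

We use induction on $t$, starting from $F_i=1$ at $t=0$. Assume the claim for $\theta^0,\dots,\theta^{t-1}$. Since $hK\le1$, each of the first $t$ steps satisfies $h|P_i-F_i|\le1$. The constants obtained below depend only on $M$ and $\alpha$, and $C$ is chosen larger than all of them.

**(1) Hölder targets.** By the mean value theorem, $F_i-F_j=\rho(u_i-u_j)$ for some $\rho\in[0,K]$. One step therefore maps $\theta_i-\theta_j$ to

$$(I-h\rho\,xx^\top)(\theta_i-\theta_j)+h(P_i-P_j)x .$$

The matrix has operator norm at most one, so

$$\|\theta_i^t-\theta_j^t\|\le M\tau\,(|i-j|/k)^\alpha. \tag{2}$$

Put $b=(M\tau)^{-1/\alpha}\le1/2$. For each $i$, at least $kb$ indices $j$ satisfy $|i-j|\le kb$, and each of them has $F_j\ge F_i/e$. Since $\sum_jF_j=k$, we obtain $F_i\le e(M\tau)^{1/\alpha}$.

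**(2) Two estimates when $P_i\le M$.** In one step, $\|\theta_i\|^2$ increases by at most

$$h\big[2u_i(P_i-F_i)+|P_i-F_i|\big].$$

If $F_i\le P_i$, then $u_i\le A+\log M$ and the bracket is at most $M(2A+2\log M+1)$. If $F_i>P_i$, then (1) bounds the bracket by $e^{u_i}(1-2u_i)_+\le2\le M$. Writing $A_r$ for the normalizer at step $r$, we get

$$\|\theta_i^t\|^2\le M(2\log M+1)\tau+2Mh\sum_{r<t}A_r. \tag{3}$$

Next let $R_r^2=\|\theta^r\|^2/k$, and let $\ell_r$ be the loss of $\theta^r$ on the example drawn at step $r$. Convexity and $\mathcal L_0=0$ give $\langle u,p-f\rangle\le-\ell_r$. Averaging the one-step bound over $i$ yields $R_{r+1}^2\le R_r^2-2h\ell_r+2h$. Gibbs' inequality gives $\ell_r\ge-\sum_ip_i\log P_i\ge-\log M$. Hence

$$h\sum_{r<t}\ell_r\le\tau,\qquad R_r^2\le2(1+\log M)\tau\quad(r\le t). \tag{4}$$

**(3) Bounded targets.** Since $\|p\|^2\le M/k$, we have $A_r=\ell_r+\langle p,u\rangle\le\ell_r+\sqrt M R_r$. By (4), $h\sum_{r<t}A_r=O(\tau^{3/2})$. Then (3) gives $\|\theta_i^t\|=O(\tau^{3/4})$, and (1) gives the claim.

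**(4) Two-sided targets.** Using $-\frac1k\sum_i\log F_i=A_r$ and $\log F_i\le F_i$,

$$\ell_r=\frac{A_r}M-\frac1k\sum_i\Big(P_i-\frac1M\Big)\log F_i\ \ge\ \frac{A_r}M-M .$$

By (4), $h\sum_{r<t}A_r\le(M+M^2)\tau$. Then (3) gives $\|\theta_i^t\|=O(\sqrt\tau)$, and (1) completes the induction. ∎

## B Proof of Theorem 1

**Lemma 1** (Local Smoothness). *Suppose that $\theta$ and $\theta'$ predict densities at most $K$ on an example $\omega$, and let $\Delta=\nabla\mathcal L_\theta(\omega)-\nabla\mathcal L_{\theta'}(\omega)$. Then*

$$\|\Delta\|^2\le\frac Kk\langle\Delta,\theta-\theta'\rangle,\qquad\|\Delta\|\le\|f-f'\|\le\frac Kk\|\theta-\theta'\| .$$

*If $hK\le1$, a common SGD step on $\omega$ does not increase $\|\theta-\theta'\|$.*

*Proof.* Since $\nabla_{\theta_i}\mathcal L=(f_i-p_i)x$, we have $\|\Delta\|\le\|f-f'\|$ and

$$\langle\Delta,\theta-\theta'\rangle=\langle f-f',u-u'\rangle=\sum_i(f_i-f_i')(\log f_i-\log f_i')\ge\frac kK\|f-f'\|^2 .$$

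The claims follow from the Cauchy–Schwarz inequality and from expanding $\|\theta-\theta'-\lambda\Delta\|^2$. ∎

By Proposition 1, Lemma 1 applies to any two iterates of any two runs. At each iterate and on each example, the squared gradient norm is at most $\|f\|^2+\|p\|^2\le G^2:=2K/k$.

**(1) Stability.** Use the same indices on both data sets. The differing example is drawn $T/n$ times in expectation, and each draw adds at most $2\lambda G$ to the distance between the runs. Other steps do not increase this distance. By convexity, the final losses differ by at most $G$ times the final distance. Hence $\epsilon_{\rm stab}\le2\lambda TG^2/n=4K\tau/n$.

**(2) Convergence.** Expanding $\|\theta^{t+1}-\theta^*\|^2$, using convexity and summing over $t$ gives

$$\frac1T\sum_{t<T}\mathbb E\,\widehat L(\theta^t)-\widehat L(\theta^*)\le\frac{kB^2}{2\lambda T}+\frac{\lambda G^2}2=\frac{B^2}{2\tau}+hK .$$

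Let $D=\theta^{t+1}-\theta^t$. Convexity and Lemma 1 give

$$\widehat L(\theta^{t+1})-\widehat L(\theta^t)\le\langle\nabla\widehat L(\theta^{t+1}),D\rangle\le\langle\nabla\widehat L(\theta^t),D\rangle+\frac Kk\|D\|^2. \tag{5}$$

The first term on the right has nonpositive expectation, and the second is at most $2h^2K^2$. So $\mathbb E\,\widehat L(\theta^T)\le\mathbb E\,\widehat L(\theta^t)+2hK^2\tau$ for every $t<T$. Averaging over $t$ proves the claim. ∎

## C Proof of Theorem 2

We call an example *null* if $x=0$. It has zero loss and zero gradient. Let $H$ be the number of times that index $n$ is drawn.

### C.1 Single-bin Targets

Here $\lambda\le1$, and we may assume $k\ge6$. Let $\mathcal D'$ consist of null examples. In $\mathcal D$, replace the last one by $\omega=(1,p)$ with $p_1=1$.

Bins $2,\dots,k$ share one parameter. The gap $g=\theta_1-\theta_2$ never decreases, and while $g\le1$, each draw of $\omega$ raises it by at least $\lambda(1-f_1)\ge\lambda/2$. Moreover, $-\mathcal L_\theta(\omega)=g-\log(1+(e^g-1)/k)$ is increasing in $g$ and is at least $g/2$ on $[0,1]$. Therefore

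$$\epsilon_{\rm stab}\ge\tfrac14\mathbb E\min\{1,\lambda H\}\ge\tfrac14\mathbb E\big[1-(1-\lambda)^H\big]=\tfrac14\big[1-(1-\lambda/n)^T\big]\ge\tfrac18\min\{1,k\tau/n\}.$$

### C.2 From Spikes to Instability

For the other classes, $\mathcal D'$ has features in $\mathbb R^2\times\{0\}$ and its last example is null. Given $v\in\mathbb R^2$ with $\|v\|=1/2$, let $\omega_\pm$ have feature $(v,\pm1/2)$ and the uniform target. We obtain $\mathcal D$ by replacing the last example with $\omega_+$. Let $f^t$ and $f'^t$ be the predictions on $\omega_+$ after $t$ steps on $\mathcal D$ and $\mathcal D'$, using the same indices.

**Lemma 2** (Probing a Spike). *Let $T\ge2$ and $hK\le1$, and suppose both runs predict densities at most $K$ at every $\|x\|\le1$. If*

$$\mathbb E\big[k\langle f'^t,f'^T\rangle\mid j_t=n\big]\ge Q\qquad\text{for all }T/2\le t<T,$$

*then*

$$\epsilon_{\rm stab}\ge\frac\tau{4n}\Big(\frac Q3-1-2K^2\Big(h+\frac\tau n\Big)\Big).$$

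*Proof.* In the run on $\mathcal D'$ the third coordinates stay zero, so $\omega_+$ and $\omega_-$ have equal loss. In the run on $\mathcal D$, the final third coordinates form the vector

$$\beta=-\frac\lambda2\sum_{t:\,j_t=n}(f^t-\mathbf 1/k).$$

The logits on $\omega_-$ equal those on $\omega_+$ minus $\beta$. By convexity in the logits,

$$\mathcal L_{\theta^T}(\omega_-)-\mathcal L_{\theta^T}(\omega_+)\ge\langle f^T-\mathbf 1/k,-\beta\rangle=\frac h2\sum_{t:\,j_t=n}\big(k\langle f^t,f^T\rangle-1\big).$$

The expectation of the left side is at most $2\epsilon_{\rm stab}$. Thus

$$\epsilon_{\rm stab}\ge\frac h{4n}\sum_{t<T}\Big(\mathbb E\big[k\langle f^t,f^T\rangle\mid j_t=n\big]-1\Big).$$

All predictions satisfy $\|f-\mathbf 1/k\|\le\|f\|\le\sqrt{K/k}$. By Lemma 1, the runs stay within distance $\lambda H\sqrt{K/k}$, and their predictions stay within $\lambda H(K/k)^{3/2}$. Hence

$$k\langle f^t,f^T\rangle\ge k\langle f'^t,f'^T\rangle-2K^2hH .$$

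Finally, $\mathbb E[H\mid j_t=n]\le1+T/n$, inner products of predictions are nonnegative, and at least $T/3$ indices satisfy $t\ge T/2$. ∎

**Lemma 3** (Building a Spike). *For each of the three regular classes, there are constants $c_1,q\in(0,1]$ and $C_1,N_1\ge1$ as follows. If $k,n,\tau\ge N_1$, $K=C_1K_{c_1}(\tau)$ and $hK\le1$, then some $\mathcal D'$ and $v$ satisfy the hypotheses of Lemma 2 with $Q=qK$.*

**Deduction of Theorem 2.** Multiplying all features by $\rho\le1$ has the same effect on the logits as replacing $(h,\tau)$ with $(\rho^2h,\rho^2\tau)$. We may therefore work at any $\tau'\le\tau$, with $h'=h\tau'/\tau$.

Write $K(\cdot)=C_1K_{c_1}(\cdot)$ and $\delta=q/48$. Let $\tau'$ be the largest number in $(0,\delta\tau/C_1]$ with $K(\tau')\tau'\le\delta n$. Then $h'K(\tau')\le\delta hK_C(\tau)\le\delta$. Either $\tau'=\delta\tau/C_1$, or $\delta n=K(\tau')\tau'\le C_1\Psi_{c_1}(\tau')\tau'$. For large $N$, both cases give $\tau'\ge N_1$ and $qK(\tau')\ge12$. Lemmas 2 and 3 now yield

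$$\epsilon_{\rm stab}\ge\frac{\tau'}{4n}\Big(\frac{qK(\tau')}3-1-4\delta K(\tau')\Big)\ge\frac{qK(\tau')\tau'}{24n}.$$

In the first case this is at least $cK_c(\tau)\tau/n$ for a small constant $c$. In the second it equals $q\delta/24$. ∎

### C.3 Proof of Lemma 3

Let $J=K_{c_1}(\tau)$, which is large when $N_1$ is large. Let $S=\{1,\dots,m\}$ with $m=\lceil k/J\rceil$, and put $\mu=m/k$. In part (3) we may increase $m$ by one, so that in all cases $1/J\le\mu\le3/J\le1/3$.

Fix $T/2\le t<T$ and condition on $j_t=n$. Apart from the bound on the densities, it suffices to show that with probability at least $1/2$,

$$f'^t_i,\ f'^T_i\ge c_2/m\quad\text{for all }i\in S, \tag{6}$$

for a constant $c_2>0$. Indeed, this allows $Q=c_2^2J/6$. In particular, (6) holds with $c_2=1/2$ whenever the logits on $S$ are equal and exceed all others by $\log J$, because $J/(mJ+k)\ge1/(2m)$.

In parts (1) and (2), $\mathcal D'$ contains $n-1$ copies of one example, which we call the driver. By Markov's inequality, with probability at least $1/2$ the driver is drawn at least $t/2$ times before step $t$. It is therefore enough to study the deterministic iterate after $r\in[T/4,T]$ driver steps.

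**(1) Two-sided targets.** Take $c_1=1/16$, $C_1=1$ and $v=(1/2,0)$. The driver has feature $(\tau^{-1/2},0,0)$. Its density is $2$ on $S$ and $(1-2\mu)/(1-\mu)\in[1/2,1]$ elsewhere. In both runs the parameters are constant on $S$ and on its complement. Each block has at least $m$ bins, so all predicted densities are at most $k/m\le J$.

Let $g$ be the driver's logit on $S$ minus its logit off $S$. One step changes $g$ by

$$\frac h\tau\big[(P_S-P_{S^c})-(F_S-F_{S^c})\big],$$

which has absolute value at most $2/\tau$. If $g\le1/3$, then $F_S-F_{S^c}\le e^{1/3}-1<1/2$, and the change is at least $h/(2\tau)$. By induction,

$$g\ge\min\{rh/(2\tau),\ 1/3-2/\tau\}\ge1/8 .$$

The logit gap on $\omega_+$ is $g\sqrt\tau/2\ge\sqrt\tau/16\ge\log J$, which proves (6).

**(2) Hölder targets.** Take $c_1=1$, $C_1=C$ and $v=(-1/2,0)$. The driver has feature $(\alpha/4,0,0)$, and its density consists of the bin averages of $(1+\alpha)z^\alpha$:

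$$P_i=k^{-\alpha}\big(i^{1+\alpha}-(i-1)^{1+\alpha}\big)\in\big[(i/k)^\alpha,\ 2(i/k)^\alpha\big].$$

Its Hölder constant is at most $2$. Since $K\ge K_C(\tau)$, Proposition 1 bounds the densities in both runs by $K$. The driver's logits follow $u_i\leftarrow u_i+\eta(P_i-F_i)$ with $\eta=\alpha^2h/16$, and each change has absolute value at most one.

By (1), $u_i$ can decrease only when $u_i>\log P_i$. Hence at all times

$$u_i\ge\log P_i-1\ge\alpha\log(i/k)-1. \tag{7}$$

As $\sum_iu_i=0$ and $\frac1k\sum_i\log(k/i)\le1$, it follows that $\frac1k\sum_i(u_i)_+\le2$. Inequality (5), applied to the driver alone, shows that its loss never increases from zero. Thus $A\le\langle p,u\rangle\le4$ and $F_i\ge e^{u_i-4}$.

If $e^{u_i}\ge2e^4P_i$, the next step lowers $u_i$ by at least $\eta e^{u_i-4}/2$, and so raises $e^{-u_i}$ by at least $\eta e^{-4}/2$. Otherwise the next value of $e^{u_i}$ is at most $2e^5P_i$. By induction,

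$$e^{u_i}\le2e^5\max\{P_i,\ 1/(r\eta)\}.$$

We have $r\eta\ge\alpha^2\tau/64$ and $1/\tau\le J^{-\alpha}\le\mu^\alpha$. Therefore $e^{u_i}=O(\mu^\alpha)$ on $S$.

The softmax weights on $\omega_+$ are $e^{-2u_i/\alpha}$. Their sum over $S$ is $\Omega(m\mu^{-2})$. By (7), their sum off $S$ is at most

$$e^{2/\alpha}\sum_{i>m}(k/i)^2\le e^{2/\alpha}m\mu^{-2}.$$

So $S$ receives probability bounded below by a constant. If $J=k$, then $m=1$. Otherwise $(m-1)/k\le\tau^{-1/\alpha}$, and (2) shows that the weights within $S$ differ by a factor of at most $e^M$. In both cases (6) follows.

**(3) Bounded targets.** Take $c_1=1/400$ and $C_1=1$. If $\log J\le\sqrt\tau/16$, the construction of part (1) applies unchanged. Otherwise put

$$a=\tau^{-1/2},\qquad b=\tau^{-1/4}/10,\qquad v=(0,1/2).$$

For large $\tau$ we have $\mu\le3/J\le a/20\le1/16$. Increase $m$ by one if necessary so that $k-m$ is even, and split the complement of $S$ into equal blocks $U_+$ and $U_-$.

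There are four drivers, with features $(\pm a,0,0)$ and $(\pm1/2,b,0)$. A driver with sign $\pm$ has the uniform target on $U_\pm\cup S$, whose density is $P=2/(1+\mu)\in[1.88,2]$. The data set $\mathcal D'$ contains $\lfloor(n-1)/4\rfloor$ copies of each, and its remaining examples are null. Each driver thus has frequency $\pi\in[1/5,1/4]$. As in part (1), the block structure bounds all predicted densities by $J$.

*Full-batch dynamics.* Let $\bar\theta^r$ be gradient descent on $\mathcal D'$ from zero with step size $\lambda$. By symmetry, its weights have the form $(\pm g,y_0,0)$ on $U_\pm$ and $(0,y_0+y,0)$ on $S$. They sum to zero, so $y_0=-\mu y$. Define

$$Z_1=(1-\mu)\cosh(ag)+\mu,\qquad Z_2=(1-\mu)\cosh(g/2)+\mu e^{by}.$$

One step changes $g$ and $y$ by

$$\Delta g=h\pi\Big[a\Big(P-\frac{2\sinh(ag)}{Z_1}\Big)+\frac12\Big(P-\frac{2\sinh(g/2)}{Z_2}\Big)\Big],\qquad \Delta y=\frac{2h\pi b}{1-\mu}\Big(P-\frac{e^{by}}{Z_2}\Big).$$

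Both parentheses in $\Delta g$ are at least $P-2/(1-\mu)\ge-5\mu$, so $\Delta g\ge-1$ always. If $ag\le1/4$, the first parenthesis is at least $1.37$, and $\Delta g\ge ha/5$. By induction, for $r\le T$ and $\tau\ge400$,

$$g\ge\min\{rha/5,\ \sqrt\tau/4-1\}=rha/5 .$$

Since $\Delta y\le2hb$, we have $by\le2b^2rh=rha/50\le g/8$. The weighted AM–GM inequality with weights $5/8$ and $3/8$ gives $\cosh z\ge\frac45e^{z/4}$. Therefore

$$\frac{e^{by}}{Z_2}\le\frac{e^{g/8}}{(1-\mu)\cosh(g/2)}\le\frac43 .$$

It follows that $\Delta y\ge hb/5$ at every step, and so

$$y\ge\tau^{3/4}/100\qquad\text{for }T/2\le r\le T. \tag{8}$$

Along this trajectory, the predicted densities on all four drivers are at most $3$. Their squared gradient norms are therefore at most $5/k$.

*Comparison with SGD.* Let $D_r=\theta'^r-\bar\theta^r$, where $\theta'^r$ is the SGD iterate on $\mathcal D'$. For $r\ne t$, write $D_{r+1}=D_r-\lambda\Gamma-\lambda\xi$, where

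$$\Gamma=\nabla\mathcal L_{\theta'^r}(\omega_{j_r})-\nabla\mathcal L_{\bar\theta^r}(\omega_{j_r}),\qquad\xi=\nabla\mathcal L_{\bar\theta^r}(\omega_{j_r})-\nabla\widehat L(\bar\theta^r).$$

Given the past, $\xi$ has mean zero and second moment at most $5/k$. Lemma 1 gives $\lambda\|\Gamma\|^2\le\langle\Gamma,D_r\rangle$. Using $\|\Gamma+\xi\|^2\le2\|\Gamma\|^2+2\|\xi\|^2$, we get

$$\mathbb E\|D_{r+1}\|^2\le\mathbb E\|D_r\|^2+10\lambda^2/k .$$

At step $t$ the example is null, so $\|D_{t+1}\|^2\le2\|D_t\|^2+10\lambda^2/k$. Thus, for every $r\le T$,

$$\mathbb E\|D_r\|^2\le20\lambda^2T/k=20hk\tau\le20m\tau .$$

Each column of $D_r$ is repeated at least $m$ times. By Markov's inequality, with probability at least $3/5$ all columns of $D_t$ and $D_T$ have norm at most $10\sqrt\tau$. On this event, (8) shows that at both times the logits on $\omega_+$ in $S$ exceed all others by at least

$$\tfrac12\big(\tau^{3/4}/100-20\sqrt\tau\big)\ge\tau^{3/4}/400\ge\log J$$

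for large $\tau$. This proves (6). ∎

## D Proof of Proposition 2

Let $\kappa=1/20000$ and $d=\lceil2\kappa^{-2}\log(20n)\rceil$. Label each bin by a vector $z(i)\in\{\pm1\}^d$, using every label equally often. Examples are drawn as follows.

- With probability $1-2/d$, draw a *driver*. Choose $a\in[d]$ uniformly, and set $x=\mathbf e_a/(100\sqrt d)$ and $P_i=1+z_a(i)/2$.
- With probability $2/d$, draw a *probe*. Choose $w\in\{\pm1\}^d$ uniformly, and set $x=w/\sqrt d$ and $P_i=1$.

By the Chernoff bound, with probability at least $1-(d+1)e^{-n/(3d)}\ge0.9$, each driver appears at most $2n/d$ times and there are at most $4n/d$ probes. Fix such a sample.

**(1) A good fit exists.** Let $V$ be the set of labels $z$ with $|\langle w,z\rangle|\le\kappa d$ for every sampled probe $w$. Then $V=-V$. By Hoeffding's inequality, $V$ contains a fraction $\nu\ge1-2ne^{-\kappa^2d/2}\ge0.9$ of all labels. Put $\theta_i^*=50\sqrt d\,z(i)$ if $z(i)\in V$, and $\theta_i^*=0$ otherwise.

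A driver has logits $z_a/2$ on $V$ and zero elsewhere, so its loss is at most $\log\cosh(1/2)-\nu/4\le-0.1$. The logits of a sampled probe have mean zero and are at most $50\kappa d$, so its loss is at most $50\kappa d$. Therefore

$$\widehat L(\theta^*)\le-0.1(1-4/d)+200\kappa\le-0.08 .$$

**(2) Every good fit overfits.** Given any $\theta$, let $\vartheta_z$ be the average of $\theta_i$ over the bins labelled $z$. With $z$ uniform, define

$$\phi_a=\mathbb E_z\big[z_a(\vartheta_z)_a\big],\qquad\Phi=\frac1{\sqrt d}\sum_a|\phi_a| .$$

By Jensen's inequality, $A\ge\frac1k\sum_iu_i$. Thus probes have nonnegative loss, and driver $a$ has loss at least $-|\phi_a|/(200\sqrt d)$. It follows that

$$\widehat L(\theta)\ge-\Phi/(100d). \tag{9}$$

Jensen's inequality within one label gives $A\ge x^\top\vartheta_z-d\log2$ for every $z$. For a fresh probe $w$, choose $z_a=\sigma_aw_a$, where $\sigma_a\in\{\pm1\}$ satisfies $\sigma_a\phi_a=|\phi_a|$. Then $\mathbb E_w[x^\top\vartheta_z]=\Phi$. The term $\langle p,u\rangle$ has mean zero because $\mathbb E\,w=0$, so the mean probe loss is at least $\Phi-d\log2$.

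Every example has loss at least $-\log(3/2)\ge-1/2$. Together with (9), this gives

$$L(\theta)\ge-\frac12+\frac2d(\Phi-d\log2)\ge-200\,\widehat L(\theta)-\frac52 . \qquad∎$$

## E Proof of Theorem 3

Let $c=1/(50C_2)$, $n_0=\min\{n,\lfloor e^{cB}\rfloor\}$ and $r=\lfloor n/n_0\rfloor$. Apply Proposition 2 with sample size $n_0$. Its dimension satisfies $50d\le B$, so $2^d$ divides $k$.

Define an algorithm $\mathcal M_0$ on $n_0$ examples as follows. It repeats each example $r$ times, pads the data to size $n$ with null examples, and calls $\mathcal M$. This multiplies the empirical loss by $rn_0/n\ge1/2$, so $\mathcal M_0$ has optimization error at most $1/20$. Changing one input changes $r$ entries of the padded data, so $\mathcal M_0$ has stability error at most $r\epsilon_{\rm stab}$.

On the event of Proposition 2, the conditional expected training loss of $\mathcal M_0$ is at most $-0.03$. Its conditional expected population loss is then at least $3.5$. Off this event, the former is at most $0.05$, by comparison with $\theta=0$, and the latter is at least $-1/2$. Hence $\mathbb E\,\widehat L\le0$ and $\mathbb E\,L\ge3$.

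For independent and identically distributed samples, the expected generalization gap is at most the uniform stability error [6, Theorem 2.2]. Thus $r\epsilon_{\rm stab}\ge3$, and

$$\epsilon_{\rm stab}\ge\frac{3n_0}n\ge\min\Big\{1,\frac{e^{cB}}n\Big\}. \qquad∎$$
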